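# A Dynamical View of Node Role Discovery in Networks: When Does Approximate Weisfeiler–Leman Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate Weisfeiler–Leman algorithm of Scholkemper and Schaub assigns one of $k$ roles to every node of a network. In each round, the nodes count their neighbors in every role, and the count vectors are clustered into $k$ new roles. We ask whether this iteration converges. We show that, for every fixed $k\ge3$, it can simulate arbitrary space-bounded computations on undirected graphs of bounded degree. Both its period and its time to reach a fixed point can be $2^{\Omega(n)}$, and deciding convergence is PSPACE-hard. This holds for every clustering routine that recovers well-separated clusters. We then identify the cause. Suppose that $k$-means is used and that the count for a role of size $s$ is divided by $s^\alpha$. For $\alpha=1/2$ and suitable tie-breaking, the iteration reaches period at most two in polynomially many rounds. For every other $\alpha\ge0$, all the lower bounds persist.

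## 1 Introduction

Node roles are recursive: two nodes play the same role if they connect in the same way to nodes of each role. Equitable partitions make this idea exact, and the Weisfeiler–Leman (WL) algorithm resolves the recursion by iteration. Since it only ever splits classes, it stops after fewer than $n$ rounds.

On most networks, exact roles are too numerous to be useful. Scholkemper and Schaub [1] therefore proposed the *approximate WL algorithm*, which fixes the number $k$ of roles and replaces splitting by clustering. Nodes that were separated can now be reunited, so the usual termination argument is lost. The algorithm in [1] runs for an unspecified number of steps.

How many steps are needed, and does the output settle at all? There is reason for optimism, because the graph is undirected and synchronous dynamics with symmetric interactions often have period at most two. One might expect trouble only from ambiguous clusterings. We show that three roles suffice for arbitrarily complicated behavior, even if the correct clustering is obvious in every round.

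**Related Literature.** The bound of $n-1$ rounds for exact WL is tight [2], and the two-dimensional algorithm was recently shown to need only $O(n)$ rounds as well [3]. Gradual WL [4] also clusters count vectors, and the method of [5] splits classes up to a tolerance. Both terminate because they refine the current partition. The analysis in [1] concerns the recovery of planted roles. We know of no earlier worst-case analysis of its iteration.

The closest dynamical results concern automata networks. Symmetric threshold and plurality networks have period at most two under synchronous updates [6, 7]. With other update schedules, symmetric networks can simulate circuits and become PSPACE-hard to predict [8, 9]. We adopt the general strategy of simulating an iterated circuit from this literature. Here, however, updates are synchronous and the initial coloring is constant.

Lloyd's method for $k$-means can take exponential time [10] and is PSPACE-complete to predict [11]. Those constructions use many clusters and concern a single call to a clustering heuristic. In our construction $k$ is constant and every call is easy.

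**Contribution.** Our results are the following.

- For $k\ge3$, we prove exponential periods, exponential convergence times and PSPACE-hardness for a class of routines that includes average linkage and $k$-means.
- We show that, when all clusterings are unambiguous, this behavior requires at least three roles and unequal class sizes.
- For $k$-means, we show that exactly one power-law rescaling of the counts removes the phenomenon.

## 2 Notation and Preliminaries

**Graphs.** Graphs are undirected and unweighted, have no loops, and have $n$ nodes. The adjacency matrix is $A$.

**Matrices.** We write $X_v$ for row $v$ of $X$. Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

**Partitions.** Partitions are unordered and have nonempty classes. For a partition $C$ with indicator matrix $H$, let $D=H^\top H$ be the diagonal matrix of class sizes and let $P=HD^{-1}H^\top$. The *$k$-means cost* of $C$ for the rows of $X$ is $\|(I-P)X\|_F^2$. *Exact $k$-means* returns a partition into $k$ classes of minimum cost.

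### 2.1 The Approximate WL Algorithm

Fix $k$, an exponent $\alpha\ge0$, and a routine that clusters points into $k$ classes. The *run* on a graph is the sequence
$$
C^{(0)}=\{V\},\qquad C^{(t+1)}=\operatorname{cluster}\big(AH_tD_t^{-\alpha}\big), \tag{1}
$$
where $H_t$ and $D_t$ belong to $C^{(t)}$. The rows being clustered are the *features*.

The case $\alpha=0$ is Algorithm 1 of [1] with hard assignments. We read its initial normalization of $A$ as multiplication by a positive scalar. Its uniform initialization clusters the degrees in the first round, as does (1). The case $\alpha=1$ uses edge densities in place of counts.

A run *stabilizes* if $C^{(t+1)}=C^{(t)}$ for all large $t$. It *settles* if $C^{(t+2)}=C^{(t)}$ for all large $t$.

### 2.2 Boolean Networks

A *flagged network* has gates $1,\dots,m$ and an initial state $z(0)\in\{0,1\}^m$. Each gate $i$ reads three gates $i',i'',i^*$, and the state evolves by the NAND rule
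$$
z_i(t+1)=1-z_{i'}(t)\,z_{i''}(t).
$$
We require that $z_{i^*}(t)$ is independent of $i$ at every time $t$, and call this bit the *flag*. The *fan-out* is the largest number of times a gate is read.

## 3 Clear vs. Ambiguous Clusterings

The clustering routine in [1] is left to the user. To obtain results that do not depend on this choice, we use inputs on which the standard routines agree.

**Definition 3.1.** A partition $C_1,\dots,C_k$ is *$\eta$-clear* for points $(X_v)$ if there are centers $c_1,\dots,c_k$, with minimum pairwise distance $g>0$, such that the residuals $r_v=X_v-c_j$ for $v\in C_j$ satisfy
$$
\max_v\|r_v\|\le\eta g, \tag{S1}
$$
$$
\sum_v\|r_v\|^2\le\eta^2g^2\min_j|C_j|. \tag{S2}
$$
A routine is *sound* if, for some $\eta>0$, it returns $C$ whenever $C$ is $\eta$-clear. A round is $\eta$-clear if its output is $\eta$-clear for its features.

Soundness is a weak requirement. The next lemma is a standard separation argument (compare [12]).

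**Lemma 3.2.**

1. *If (S1) holds with $\eta<1/4$, then single, average and complete linkage return $C$.*
2. *Suppose (S2) holds, $\beta\ge1$ and $(2+\sqrt\beta)\eta<1/2$. Let $\hat c_1,\dots,\hat c_k$ minimize $\sum_v\min_j\|X_v-\hat c_j\|^2$ up to a factor $\beta$. After renumbering, $\|\hat c_j-c_j\|\le(1+\sqrt\beta)\eta g$, and $\hat c_j$ is the unique nearest center for every $v\in C_j$ with $\|r_v\|\le\eta g$.*

Thus the three linkage rules are sound, and so is every constant-factor $k$-means algorithm that assigns points to their nearest centers. Taking $\beta=1$ shows that, for $\eta<1/6$, an $\eta$-clear partition is the unique $k$-means optimum.

## 4 Extracting Roles by Repeated Clustering

We call a choice of $k$, $\alpha$ and routine *intractable* if the following hold on graphs whose maximum degree is at most some constant.

1. For infinitely many $n$, some run is eventually periodic with least period $2^{\Omega(n)}$.
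2. For infinitely many $n$, some run stabilizes, but only after $2^{\Omega(n)}$ rounds.
3. It is PSPACE-hard to distinguish graphs whose run stabilizes from graphs whose run does not even settle.

For a deterministic routine, these bounds are optimal up to the constants in the exponents, since there are at most $k^n$ partitions. If a round can be computed in polynomial space, then deciding stabilization is also in PSPACE, and hence PSPACE-complete.

### 4.1 Iterating with Raw Counts

Our main result concerns the original algorithm.

**Theorem 1.** *For $\alpha=0$, every $k\ge3$ and every sound routine, the approximate WL algorithm is intractable. For any $\eta>0$, the graphs can be chosen so that every round is $\eta$-clear.*

The obstacle in the proof is that an undirected edge carries information both ways. We pass data around a cycle of four layers. When the next link is much stronger than the previous one, clustering discards the backward signal. But link strengths cannot increase all the way around a cycle, so at one point the backward signal cannot be discarded. We let this *echo* occupy a role of its own. That role is small, so it contributes little to the next counts and is forgotten.

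Logic gates come from pairs of node groups that receive opposite signals $\sigma$ and $-\sigma$. Changing the sign of $\sigma$ only exchanges their roles, so the next layer sees $|\sigma|$.

The construction is robust: the same runs occur with high probability on samples from suitable stochastic block models (Remark B.3). The number of roles, on the other hand, cannot be reduced.

**Theorem 2.** *Let $k=2$ and $\alpha=0$. A run in which every round is $\frac1{20}$-clear visits only $n^{O(1)}$ distinct partitions.*

### 4.2 Iterating with Rescaled Counts

The echo is forgotten because raw counts give little weight to small roles. This suggests rescaling them.

In a *guarded* run, for $t\ge2$, we accept the routine's proposal for $C^{(t+1)}$ only if its $k$-means cost on the current features is strictly below that of $C^{(t-1)}$. Otherwise we put $C^{(t+1)}=C^{(t-1)}$. For exact $k$-means, this is just a tie-breaking rule.

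**Theorem 3.** *For $\alpha=1/2$ and any deterministic routine, every guarded run settles within $n^{O(k^2)}$ rounds. If the routine is exact $k$-means and $A$ is replaced by a positive definite matrix $A+\gamma I$, the run stabilizes within the same bound.*

With this scaling, the iteration becomes alternating least-squares co-clustering of $A$, in the spirit of [13]. The proof adapts the classical energy arguments for symmetric threshold networks [6, 14]. It also gives a guarantee for the unmodified algorithm.

**Corollary 4.1.** *Let $\alpha=0$. Suppose every round is $\eta$-clear and the class sizes in each $C^{(t)}$ differ by a factor of at most $\kappa$. If $\eta\sqrt\kappa<1/6$, the run settles within $n^{O(k^2)}$ rounds.*

No other exponent can replace $1/2$.

**Theorem 4.** *Let $k\ge3$ and $\alpha\ge0$. The iteration (1) is intractable*

- *(a) for every sound routine, if $\alpha<1/2$;*
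- *(b) for exact $k$-means, guarded or not, if $\alpha\ne1/2$;*
- *(c) for single, average and complete linkage, if $\alpha\ne1$.*

Theorems 3 and 4(b) classify all exponents $\alpha\ge0$ for $k$-means. In particular, passing from counts to densities does not help. Part (c) shows that with average linkage, the routine analyzed in [1], Theorem 3 fails without the guard.

## 5 Conclusion

Replacing refinement by clustering turns a procedure that stops within $n$ rounds into one that can perform any polynomial-space computation. Three roles suffice, and a more accurate clustering routine does not help. Dividing each count by the square root of its class size, together with the guard, gives period at most two after polynomially many rounds for fixed $k$.

**Limitations.** These are worst-case results with large degree constants, and they do not say how often cycling occurs on empirical networks. We do not treat fractional assignments, two roles with ambiguous rounds, or linkage at $\alpha=1$. Theorem 3 does not guarantee that the resulting partitions minimize the cost functions of [1].

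# Supplementary Material

## A Proof of Lemma 3.2

(1) Distances within a class are at most $2\eta g$, and distances between classes are at least $(1-2\eta)g>2\eta g$. Suppose there are more than $k$ clusters, each contained in a class. Then two lie in the same class, so the next merge is within a class. By induction, the last $k$ clusters are the classes.

(2) The cost of the centers $\hat c$ is at most $\beta\sum_v\|r_v\|^2$. For $v\in C_j$,
$$
\min_i\|c_j-\hat c_i\|\le\|r_v\|+\min_i\|X_v-\hat c_i\|.
$$
Taking root mean squares over $C_j$ and using (S2) bounds the left side by $(1+\sqrt\beta)\eta g<g/2$. Distinct $c_j$ therefore have distinct nearest centers, which gives the renumbering. If $v\in C_j$ and $\|r_v\|\le\eta g$, then $X_v$ is within $(2+\sqrt\beta)\eta g<g/2$ of $\hat c_j$ and more than $g/2$ from every other center.

For the consequence stated after the lemma, note that the centroids of an optimal partition are optimal centers, and that such a partition assigns every point to a nearest centroid. ∎

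## B Proof of Theorems 1 and 4

### B.1 Reduction to a simulation

The first step is a standard circuit construction.

**Lemma B.1.** *Fix a deterministic Turing machine that never leaves the tape cells of its input. From an input of length $h$, one can construct in polynomial time a flagged network with $\Theta(h)$ gates and bounded fan-out, in which a fixed set of gates displays the successive configurations of the machine. The flag becomes $1$ if and only if the machine accepts, and not before the accepting configuration is displayed.*

*Proof.* Write configurations as strings over a fixed alphabet, with acceptance signaled by a special symbol in the first position. Encode each symbol by indicator bits. Each bit of the next configuration is an OR of ANDs of bits at three adjacent positions. An empty OR can be written as the AND of two different indicators of one position.

After inserting copy gates $x\wedge x$, this is a layered circuit of binary AND and OR gates, with constant depth, bounded fan-out and size $\Theta(h)$. Writing $|$ for NAND, replace each layer by two using
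$$
x\wedge y=(x|y)\,|\,(x|y),\qquad x\vee y=(x|x)\,|\,(y|y).
$$
Let $d$ be the resulting depth. Identify the outputs with the inputs. Initialize the inputs with the first configuration, and every other gate with its value on that configuration. At time $t$, the inputs then display the configuration after $\lceil t/d\rceil$ machine steps.

Suppose there are $m_0$ gates so far. Attach to the acceptance bit a complete binary tree of NOT gates $x|x$, of even depth and with between $m_0$ and $4m_0$ leaves. Initialize it consistently with root value $0$. All leaves always agree, and they repeat the acceptance bit after a delay. Choose each $i^*$ among the leaves, using each leaf at most three times. ∎

**Proposition B.2.** *Fix $k\ge3$, a fan-out bound $\Delta$, and an exponent and routine as in Theorem 4. A flagged network with $m$ gates can be converted in polynomial time into a bounded-degree graph on $\Theta(m)$ nodes, with partitions $S_0(z),\dots,S_3(z)$ and $T$, whose run from round $1$ is*
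$$
S_0(z(0)),\ S_1(z(0)),\ S_2(z(0)),\ S_3(z(0)),\ S_0(z(1)),\ \dots
$$
*with one exception. If the flag first equals $1$ at time $t$, all partitions after $S_2(z(t))$ equal $T$.*

*Partitions of different types $S_0,S_1,S_2,S_3,T$ are distinct, and $S_0(z)$ determines $z$. In case (a), all rounds can be made $\eta$-clear for any prescribed $\eta>0$.*

Both theorems follow. A binary counter that wraps around and never accepts gives period $2^{\Omega(n)}$. A counter that accepts on overflow gives stabilization after $2^{\Omega(n)}$ rounds. Padding a PSPACE-complete language gives a fixed machine as in Lemma B.1 whose acceptance problem is PSPACE-hard. The corresponding run stabilizes if the machine accepts, and otherwise cycles through four types forever.

It remains to prove the proposition. Fix $0<\eta<1/6$, small enough for the given routine in case (a).

### B.2 Construction

**Units.** For each gate $i$ we create a *cell* containing *units* in layers $0,1,2,3$, indexed modulo $4$. A unit $u$ has an input $\sigma_u\in\{-1,0,1\}$ and output $|\sigma_u|$. It is *active* if $\sigma_u\ne0$. For a network state $z$, put $x=z_{i'}$ and $y=z_{i''}$, and let a bar denote negation. The inputs of the units in cell $i$ are as follows.

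| Layer | Inputs |
|---|---|
| 0 | $z_i,\ \bar z_i$ |
| 1 | $z_i,\ \bar z_i$, copied from layer 0 |
| 2 | $x,\ \bar x,\ y,\ \bar y,\ x-y,\ x-\bar y$, and a *stop unit* with input $z_{i^*}$ |
| 3 | $\frac12(\bar x+\bar y+\lvert x-y\rvert),\ \ \frac12(x+y-\lvert x-y\rvert)$ |

Layer 2 reads layer 1 of cells $i',i'',i^*$. Layer 3 reads layer 2 of cell $i$, and its inputs equal $1-xy$ and $xy$. Layer 0 copies these two values, which advances the network by one step. The table thus defines coefficients $w_{u'u}\in\{0,\pm\frac12,\pm1\}$ with
$$
\sigma_{u'}=\sum_u w_{u'u}|\sigma_u|,
$$
where $u$ ranges over the layer preceding that of $u'$.

Each cell has exactly one active unit in each of layers $0,1,3$. Apart from the stop unit, it has exactly three in layer 2.

**Parameters.** Let $K$ be a large integer. Choose positive square integers $M_1,M_3$, and put $\lambda=\sqrt{M_1/M_3}$. Set $\theta=\lambda$ in cases (a) and (b), and $\theta=1$ in case (c). We require
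$$
\lambda^{2-2\alpha}\ge K^3\theta. \tag{2}
$$
In cases (a) and (b), this reads $\lambda^{1-2\alpha}\ge K^3$, which can be met because $\alpha\ne1/2$. In case (a) it forces $\lambda\ge1$. In case (c), it can be met because $\alpha\ne1$. Put
$$
M_0=M_2=1,\qquad \mu_0=1/K,\quad \mu_1=1,\quad \mu_2=K\theta,\quad \mu_3=K^2\theta.
$$
We then choose, in this order, a large integer $\mu_*$, a large integer $L$, a small rational $\omega>0$, and an integer $N$. All parameters depend only on $k,\alpha,\eta,\Delta$.

**Blocks and weights.** A unit $u$ in layer $\ell\in\{0,2,3\}$ has two *working blocks* $(u,+)$ and $(u,-)$. A unit in layer 1 has only $(u,+)$. A block $a$ in layer $\ell$ has *mass* $M_a=M_\ell$.

Define a symmetric matrix $W$ on blocks. For $u$ in layer $\ell$ and $u'$ in layer $\ell+1$, put
$$
W_{(u,\epsilon),(u',\epsilon')}=\epsilon'\mu_\ell\, w_{u'u}.
$$
Put $W_{aa}=\mu_*$ for both blocks of every stop unit. Entries not specified are zero.

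To encode the initial state, let $\tau_a=\epsilon/L$ if $a=(u,\epsilon)$ and $u$ is a layer-0 unit active for $z(0)$. Let $\tau_a=0$ for all other blocks. Each cell also receives a *ballast block* $B$ of mass $L$. With $a$ ranging over the working blocks of that cell, put
$$
W_{aB}=\frac1L\Big(\tau_a-\sum_{b\text{ working}}W_{ab}M_b\Big),\qquad
W_{BB}=-\frac1L\sum_aW_{aB}M_a.
$$
Every working or ballast block $a$ now satisfies
$$
\sum_bW_{ab}M_b=\tau_a. \tag{3}
$$

**The graph.** Call two distinct cells adjacent if one of their gates reads the other. Let $q=1/(4\Delta+12)$. For $i\neq j$, put $Q_{ij}=q$ if the cells are adjacent and $Q_{ij}=0$ otherwise. Choose $Q_{ii}$ so that every row sums to $1/2$. Then $Q_{ii}\ge1/4$. For working or ballast blocks $a,b$ in cells $i,j$, put
$$
p_{ab}=Q_{ij}+\omega W_{ab}.
$$
Nonzero entries of $W$ join equal or adjacent cells, so $p_{ab}\in[0,3/4]$ for small $\omega$.

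If $k>3$, add $k-3$ *padding blocks* of mass $L$ to each cell. The $j$-th has $p_{aa}=j/(2k)$ and density zero to every other block.

The densities belong to a finite set of rationals that is independent of the network. Choose $N$ so that all $Np_{ab}/2$ are integers. Replace block $a$ by the nodes $(a,\iota,\zeta)$ with $1\le\iota\le M_a$ and $\zeta\in\mathbb Z_N$. Join $(a,\iota,\zeta)$ and $(b,\iota',\zeta')$ if
$$
\zeta-\zeta'\in\{\pm1,\dots,\pm Np_{ab}/2\}.
$$
This is a simple graph with $\Theta(m)$ nodes and bounded degree. Each node of $a$ has exactly $NM_bp_{ab}$ neighbors in $b$, also when $a=b$.

**The partitions.** In every partition, the $j$-th padding blocks of all cells form one class. There are three further classes $C_+,C_-,C_0$, where $C_0$ contains all blocks not otherwise assigned.

- In $S_\ell(z)$ for $\ell\in\{0,2,3\}$, the class $C_\pm$ consists of the blocks $(u,\epsilon)$ of layer $\ell$ with $\epsilon\sigma_u=\pm1$.
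- In $S_1(z)$, the class $C_+$ consists of the blocks of the active layer-1 units. The class $C_-$, the echo, consists of both blocks of every layer-3 unit that feeds a layer-0 unit active for $z$.
- In $T$, the class $C_\pm$ consists of the blocks $(u,\pm)$ of the stop units.

The class $C_0$ can be recognized by its ballast. Hence the five types are distinct, and $S_0(z)$ determines $z$. Along the trajectory of the network, $C_+,C_-,C_0$ have the same masses $\nu_+,\nu_-,\nu_0$ in every cell. For large $L$, we have $\nu_0\ge L\ge\nu_\pm$.

### B.3 Correctness

**The first round.** Let $\nu$ be the total working and ballast mass of a cell. By (3), nodes of a working or ballast block $a$ have degree $N(\nu/2+\omega\tau_a)>NL/2$. The padding classes have distinct degrees below $NL/2$. There are thus exactly $k$ degrees, and $S_0(z(0))$ is clear with zero residuals.

**Features in later rounds.** Given one of our partitions, let
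$$
s_j(a)=\sum_{b\in C_j}W_{ab}M_b\qquad(j\in\{+,-,0\}).
$$
A node of a working or ballast block $a$ has $N(\nu_j/2+\omega s_j(a))$ neighbors in $C_j$, and $|C_j|=mN\nu_j$. By (3), $s_0=\tau-s_+-s_-$. After a common translation and division by $\omega N(mN)^{-\alpha}$, its feature is therefore
$$
\xi(a)=s_+(a)f_++s_-(a)f_-+\tau_a\nu_0^{-\alpha}e_0,
\qquad f_\pm=\nu_\pm^{-\alpha}e_\pm-\nu_0^{-\alpha}e_0. \tag{4}
$$
Here $e_+,e_-,e_0$ are coordinate vectors, and $\nu_\pm^{-\alpha}\le\|f_\pm\|\le\sqrt2\,\nu_\pm^{-\alpha}$. This change of coordinates preserves (S1), (S2) and the $k$-means optima.

We make three simplifications. Constants in $O(\cdot)$ depend only on $\Delta$ and $\alpha$.

*Padding.* All nodes of a padding class have the same feature. In the coordinate of that class, it is at least $L^{1-\alpha}/(2k\omega)$, while all other nodes have zero there. For small $\omega$, padding affects neither the residuals nor the gap $g$.

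*Cells.* Every class has the same mass in all cells. It suffices to check (S2) in each cell, with masses in place of numbers of nodes.

*Negligible terms.* The new class $C_0$ will always have center $0$. The last term of (4) has norm at most $1/L$ and occurs on mass $2$ per cell. A ballast feature has norm at most $c/L$, where $c$ depends only on parameters chosen before $L$. Both the maximum norm of these terms and their mass-weighted sum of squares per cell tend to zero as $L\to\infty$. Our lower bounds on $g$ will be independent of $L$. It therefore suffices to drop these terms and check (S1) and (S2) with $\eta/2$.

Now consider $S_\ell(z)$ with $\ell\in\{0,2,3\}$, assuming the flag is $0$ if $\ell=2$. Every active unit of layer $\ell$ has one block in $C_+$ and one in $C_-$. By the definition of $W$,
$$
\xi(u',\epsilon')=\epsilon'\sigma_{u'}\,\mu_\ell M_\ell\,(f_++f_-)
\qquad\text{in layer }\ell+1, \tag{5}
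$$
$$
\xi(u'',\epsilon'')=\Big(\sum_u\sigma_uw_{uu''}\Big)\mu_{\ell-1}M_\ell\,(f_+-f_-)
\qquad\text{in layer }\ell-1. \tag{6}
$$
All other working blocks have feature zero. For $\ell=3$, the inputs $\sigma_{u'}$ in (5) are those of the next network state. We check the transitions in turn.

**From $S_0$ to $S_1$: the echo appears.** By (5) and (6), there are exactly three features: $\mu_0(f_++f_-)$ on the active layer-1 blocks, $\mu_3(f_+-f_-)$ on the echo, and $0$ elsewhere. Since $\nu_\pm=1$, we have $g\ge\min(\mu_0,\mu_3)$. All residuals vanish, so $S_1(z)$ is clear.

**From $S_1$ to $S_2$: the echo is forgotten.** Now $\nu_+=M_1$ and $\nu_-=2M_3$. The class $C_+$ contributes $\epsilon\sigma_uM_1f_+$ to a block $(u,\epsilon)$ of layer 2. Take the centers $0,\pm M_1f_+$, so that $g\ge M_1^{1-\alpha}$.

The remaining contributions are from $C_+$ to layer 0, and from $C_-$ to layers 0 and 2. Their norm is
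$$
O\big(\mu_0M_1^{1-\alpha}+\mu_3M_3^{1-\alpha}\big)
=M_1^{1-\alpha}\,O\big(K^{-1}+K^2\theta\lambda^{2\alpha-2}\big)
=O(g/K)
$$
by (2). Layers 0 and 2 have total mass $18$ per cell. Hence $S_2(z)$ is clear for large $K$.

**From $S_2$ to $S_3$, when the flag is $0$.** Here $\nu_\pm=3$. By (5), we can take the centers $0,\pm K\theta(f_++f_-)$, so $g\ge3^{-\alpha}K\theta$. By (6), the only residuals lie on layer 1, which has mass $2M_1$ per cell. They have norm $O(1)$ and are parallel to $e=(e_+-e_-)/\sqrt2$. The smallest class of $S_3(z)$ has mass $M_3$ per cell. Consequently,
$$
\text{(S1) holds with parameter }O\Big(\frac1{K\theta}\Big),\qquad
\text{(S2) holds with parameter }O\Big(\frac\lambda{K\theta}\Big).
$$
In case (a), $\theta=\lambda\ge1$, so both conditions hold for large $K$. In case (c), $\theta=1$, so (S1) holds, which suffices by Lemma 3.2(1).

In case (b), $\theta=\lambda$, so (S2) holds, but (S1) may fail on layer 1. Take any optimal $k$-means partition, with centroids $\hat c_j$. By Lemma 3.2(2), $\|\hat c_j-c_j\|\le2\eta g$, and all nodes outside layer 1 are in their intended classes. Every cluster thus has at least $mNM_3$ nodes.

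Outside layer 1, the component of every feature along $e$ is zero or negligible. This includes the padding, because $\nu_+=\nu_-$. Therefore, for large $L$,
$$
|\langle\hat c_j,e\rangle|=O(M_1/M_3)=O(\lambda^2)\qquad\text{for all }j.
$$
A layer-1 node has feature $\delta e$ with $\delta=O(1)$. For every cluster $j\ne0$,
$$
\begin{aligned}
\|\delta e-\hat c_j\|^2-\|\delta e-\hat c_0\|^2
&=\|\hat c_j\|^2-\|\hat c_0\|^2-2\delta\langle e,\hat c_j-\hat c_0\rangle\\
&\ge(1-4\eta)g^2-O(\lambda^2).
\end{aligned}
$$
This is positive for large $K$, since $g\ge3^{-\alpha}K\lambda$. All of layer 1 is therefore assigned to $C_0$, and $S_3(z)$ is the unique optimum.

**From $S_3$ to the next $S_0$.** Here $\nu_\pm=M_3$. By (5), take the centers $0,\pm\mu_3M_3(f_++f_-)$, so $g\ge\mu_3M_3^{1-\alpha}$. By (6), the residuals have norm $O(\mu_2M_3^{1-\alpha})=O(g/K)$. They lie on layer 2, which has mass $14$ per cell. Hence the partition $S_0$ of the next network state is clear for large $K$.

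**Stopping.** Suppose the current partition is $T$, or is $S_2(z)$ with flag $1$. Then $\nu_\pm\le4$, and every stop block $(u,\pm)$ belongs to $C_\pm$ and has feature $\mu_*f_\pm$. All other working features are bounded independently of $\mu_*$ and $L$. The centers $0,\mu_*f_+,\mu_*f_-$ have $g\ge4^{-\alpha}\mu_*$. Thus $T$ is clear for large $\mu_*$.

These transitions give the claimed run. In case (b), every round has a unique optimum, so the guard has no effect. This proves Proposition B.2, and with it Theorems 1 and 4. ∎

**Remark B.3.** Let $\alpha=0$. Fix the network and choose the parameters so that all rounds are $\eta/2$-clear. Now sample edges independently with probabilities $p_{ab}$ and let $N\to\infty$. By Hoeffding's inequality and a union bound, with probability tending to one, every node-to-block count is within $O(\sqrt{N\log N})$ of $NM_bp_{ab}$. The gaps, the class sizes and $n$ are all $\Theta(N)$. On this event, every round remains $\eta$-clear and the entire run is unchanged.

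## C Proof of Theorem 2

Let $\eta=1/20$. By Lemma 3.2, each $C^{(t+1)}$ is the unique 2-means optimum for its features, and so is determined by $C^{(t)}$. It suffices to bound the time until a partition repeats.

For $t\ge1$, write $C^{(t)}=\{S,V\setminus S\}$ and $\pi=|S|/n$. Let $u_t$ be the unit vector in the direction $\mathbf 1_S-\pi\mathbf 1$. On the feature plane, consider the functionals
$$
\phi(x)=x_1+x_2,\qquad \psi(x)=(1-\pi)x_1-\pi x_2,
$$
whose norms are at most $\sqrt2$ and $1$. Applied to the features, $\phi$ gives the degrees and $\psi$ gives a positive multiple of $Au_t$.

Since $x=\phi(x)(\pi,1-\pi)+\psi(x)(1,-1)$, we have $\|x\|\le|\phi(x)|+\sqrt2|\psi(x)|$. Hence the two centers satisfy
$$
|\phi(c_1-c_2)|\ge g/2\qquad\text{or}\qquad|\psi(c_1-c_2)|\ge g/(2\sqrt2).
$$
Accordingly, $C^{(t+1)}$ is $2\sqrt2\eta$-clear for the degrees or for the entries of $Au_t$. As $2\sqrt2\eta<1/6$, it is the unique 2-means optimum for these numbers.

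In the first case, $C^{(t+1)}=C^{(1)}$ is a repetition. In the second case, a bipartition with centered unit indicator $u$ has cost
$$
\|Au_t\|^2-\tfrac1n\langle\mathbf 1,Au_t\rangle^2-\langle u,Au_t\rangle^2.
$$
For $t\ge2$, it follows that either $C^{(t+1)}=C^{(t-1)}$ or
$$
\langle u_{t+1},Au_t\rangle^2>\langle u_{t-1},Au_t\rangle^2=\langle u_t,Au_{t-1}\rangle^2.
$$
This quantity therefore increases strictly until the first repetition. It is determined by four class sizes and four edge counts, so it takes only $n^{O(1)}$ values. ∎

## D Proof of Theorem 3

For partitions $C,C'$ with projections $P,P'$, define
$$
\Phi(C,C')=\|P'AP\|_F^2=\sum_{i,j}\frac{\big(\mathbf 1_{C_i}^\top A\mathbf 1_{C'_j}\big)^2}{|C_i|\,|C'_j|}.
$$
This function is symmetric because $A$ is. It is determined by $2k$ class sizes and $k^2$ edge counts, so it takes at most $n^{O(k^2)}$ values.

The columns of $HD^{-1/2}$ are orthonormal. The $k$-means cost of $C'$ for the features of $C$ is therefore
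$$
\|(I-P')AHD^{-1/2}\|_F^2=\|AP\|_F^2-\Phi(C,C').
$$
For $t\ge2$, the guard thus ensures
$$
\Phi(C^{(t)},C^{(t+1)})\ge\Phi(C^{(t)},C^{(t-1)})=\Phi(C^{(t-1)},C^{(t)}),
$$
with equality only if $C^{(t+1)}=C^{(t-1)}$. Within $n^{O(k^2)}$ rounds, equality must occur twice in a row. Then $(C^{(t+1)},C^{(t+2)})=(C^{(t-1)},C^{(t)})$. Two consecutive partitions determine the rest of a guarded run, so it has settled.

Now replace $A$ by a positive definite $\tilde A=A+\gamma I$. The values of $\Phi$ also depend on the $k^2$ sizes $|C_i\cap C'_j|$, which leaves the bound unchanged. Suppose the run ends by alternating between $C$ and $C'$. With exact $k$-means, each is optimal for the features of the other. Hence $\Phi(C,C')$ is at least both $\Phi(C,C)$ and $\Phi(C',C')$. Since $\Phi(C,C')=\operatorname{tr}(P\tilde AP'\tilde A)$,
$$
\|\tilde A^{1/2}(P-P')\tilde A^{1/2}\|_F^2=\Phi(C,C)+\Phi(C',C')-2\Phi(C,C')\le0.
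$$
Thus $P=P'$, and the run has stabilized. ∎

*Proof of Corollary 4.1.* Multiplying the features by $D_t^{-1/2}$ scales their coordinates by factors within a ratio $\sqrt\kappa$ of each other. Hence $C^{(t+1)}$ is $\eta\sqrt\kappa$-clear for the rescaled features, and is their unique $k$-means optimum. The run is therefore also a guarded run of exact $k$-means with $\alpha=1/2$, and Theorem 3 applies. ∎
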